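# A Short Proof That Testing Epistemic Privacy Is Hard

Claude

*Autonomous unpublished manuscript*

**Abstract.** In epistemic privacy, a fact $B$ is safe to disclose with respect to a sensitive fact $A$ if it raises the probability of $A$ under no admissible prior. Evfimievski, Fagin, and Woodruff proved that, unless $\mathsf{NP}\subseteq\mathsf{P/poly}$, there is a family of priors, given by polynomially many quadratic constraints, for which safety cannot be tested in time polynomial in the number of possible databases. Their theorem allows the family to be preprocessed into an arbitrary string of polynomial length. We give a short proof of this theorem by a direct reduction from CLIQUE. The priors are uniform distributions on Cartesian squares, and the analysis comes down to comparing $1/(1+e)$, for an integer $e\geq 0$, with a number between $1/2$ and $1$. Under the same assumption, the proof shows that the problem stays hard when $A$ is fixed in advance and preprocessed too.

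**Categories and Subject Descriptors:** F.2.2 [Analysis of Algorithms and Problem Complexity]: Nonnumerical Algorithms and Problems; H.2.0 [Database Management]: General

**Additional Key Words and Phrases:** Query auditing, prior knowledge, clique, preprocessing

## 1. Introduction

An answer to a database query can reveal something about a secret that the query never mentions. Whether it does depends on what the user believed beforehand, and an auditor rarely knows this exactly. She therefore has to consider a whole family of priors. In the framework of Evfimievski et al. [2008, 2010], she clears a disclosure if no prior in the family makes the secret more likely afterwards.

For example, suppose that a hospital stores a score $u$ for Bob and a score $v$ for Chris, each between 1 and 4. The secret $A$ is that $u\leq v$. Alice learns the fact $B$ that $(u,v)$ is one of the starred cells:

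| | $v=1$ | $v=2$ | $v=3$ | $v=4$ |
|---|:-:|:-:|:-:|:-:|
| $u=1$ | $A$ ★ | $A$ | $A$ | $A$ |
| $u=2$ | | $A$ | $A$ | $A$ |
| $u=3$ | ★ | | $A$ | $A$ |
| $u=4$ | ★ | ★ | | $A$ |

Assume that Alice had narrowed both scores down to a two-element set $S$, and considered the four cells of $S\times S$ equally likely. Her confidence in $A$ was then $3/4$, whatever $S$ was. If $S=\{1,2\}$, the disclosure raises it to 1. If $S=\{1,3\}$, the star below the diagonal lowers it to $1/2$. On a larger board, with the missing edges of a graph starred below the diagonal, finding a user who gains confidence means finding a clique.

### 1.1. Earlier Hardness Arguments

Our subject is the main complexity result of Evfimievski et al. [2010], their Theorem 6.3. The only complete proof we know of is the one given there, which has three parts.

First, an inductive construction of graphs with prescribed maximum cuts shows that MAX-CUT on $t$ vertices is hard at the particular threshold $365t^2/4608$. Second, a family of priors is built from worlds for vertices, worlds for pairs of vertices, two blocks of padding, and a world that absorbs the leftover probability. A privacy violation becomes a quadratic inequality in the size of a cut. Third, since this inequality holds only on an interval, a cut that is too large is shrunk vertex by vertex until its size falls inside the interval.

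We keep the outline of that proof. Quadratic equations make the probabilities discrete, the graph enters only through the queries, and the preprocessed string serves as advice.

Our other ingredients also have precedents. The 0/1 solutions of $x_{uv}=x_{uu}x_{vv}$ are the vertices of the Boolean quadric polytope [Padberg 1989]. Braun et al. [2012] and Maksimenko [2014], among others, express CLIQUE over these points with the graph appearing only in the objective function. Padding a CLIQUE instance with extra vertices is a textbook device.

### 1.2. Overview of Results

What we add is a choice of family and queries for which the prior probability of $A$ is constant, while a single missing edge pushes the posterior below it. As a result, we need no special-threshold problem, no balancing weights, no quadratic inequality, and no shrinking argument. The only outside fact we use is the NP-completeness of CLIQUE.

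Section 2 gives the definitions. Section 3 proves the theorem, with the audit query fixed in advance, and notes two by-products of the proof.

## 2. Worlds and Priors

A *world* is an element of $\Omega=\{0,1\}^n$ and represents a possible database. Put $N=2^n$. A property of the database is a subset of $\Omega$, presented to an algorithm as an $N$-bit characteristic vector. We abbreviate $A\cap B$ to $AB$. For a probability distribution $P=(p_\omega)_{\omega\in\Omega}$, we write $P[A]=\sum_{\omega\in A}p_\omega$. The next two definitions are those of Evfimievski et al. [2010].

*Definition 2.1.* Let $\Pi$ be a family of distributions on $\Omega$. We say that $P$ is a *violation* for $(A,B)$ if
$$P[AB]>P[A]\,P[B].$$
The predicate $\mathrm{Safe}_\Pi(A,B)$ holds if $\Pi$ contains no violation.

When $P[B]>0$, the displayed inequality says that $P[A\mid B]>P[A]$.

*Definition 2.2.* A family is *algebraic* if it consists of all distributions that satisfy a finite list of polynomial inequalities $\alpha_i\geq0$ in the variables $p_\omega$. These inequalities are its *constraints*.

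An equation counts as two constraints. Statements about running time refer to a sequence $\Pi=(\Pi_n)$ with one family for each $n$.

## 3. The Hardness of Testing Safety

**THEOREM 3.1.** *There are algebraic families $\Pi_n$ $(n\geq4)$, each given by $2N$ constraints of degree at most 2, and sets $A_n\subseteq\{0,1\}^n$, with the following properties.*

(a) *If $\mathsf{NP}\not\subseteq\mathsf{P/poly}$, then no algorithm decides $\mathrm{Safe}_{\Pi_n}(A_n,B)$, given $B$, in $\mathrm{poly}(N)$ time. This remains true if the algorithm receives a string of $\mathrm{poly}(N)$ bits, prepared from $\Pi_n$ and $A_n$ with unlimited computation.*

(b) *Deciding $\mathrm{Safe}_{\Pi_n}(A_n,B)$, given $B$, is $\mathsf{coNP}$-complete. Without preprocessing, the assumption $\mathsf P\neq\mathsf{NP}$ therefore suffices to rule out $\mathrm{poly}(N)$ time.*

An algorithm for all pairs $(A,B)$ handles $A=A_n$ in particular, so part (a) contains Theorem 6.3 of Evfimievski et al. [2010].

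We reduce from CLIQUE: given a graph $G$ on $r$ vertices and an integer $s$ with $1\leq s\leq r$, decide whether $G$ has $s$ pairwise adjacent vertices. This problem is NP-complete [Karp 1972].

*Definition 3.2.* Let $k=2^{\lfloor n/2\rfloor-1}\geq2$ and $V=\{1,\dots,2k\}$. For even $n$, identify $\Omega$ with $V\times V$ by cutting each world into two halves. Let $\Pi_n$ consist of the distributions that satisfy
$$p_{uv}=k^2\,p_{uu}\,p_{vv}\qquad\text{for all }u,v\in V. \tag{1}$$
For odd $n$, do the same on the worlds whose last bit is 0, and require $p_\omega=0$ for the others.

In either case there are $N$ equations, hence $2N$ constraints. Each has degree at most 2 and integer coefficients of $O(\log N)$ bits.

**LEMMA 3.3.** *The members of $\Pi_n$ are exactly the uniform distributions $P_S$ on the squares $S\times S$, where $S\subseteq V$ and $|S|=k$.*

PROOF. Each $P_S$ satisfies (1): both sides equal $1/k^2$ if $u,v\in S$, and both vanish otherwise.

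Conversely, let $P\in\Pi_n$. Taking $u=v$ in (1) gives $p_{uu}\in\{0,1/k^2\}$. Put $S=\{u\mid p_{uu}\neq0\}$. By (1), $P$ equals $1/k^2$ on $S\times S$ and 0 elsewhere. Its total mass is 1, so $|S|=k$. □

For a graph $H$ with vertex set $V$, define
$$
\begin{aligned}
A=A_n&=\{(u,v)\mid u\leq v\},\\
B_H&=\{(1,1)\}\cup\{(u,v)\mid u>v,\ \text{and } u,v \text{ are not adjacent in } H\}.
\end{aligned}
$$

**LEMMA 3.4.** *A distribution $P_S\in\Pi_n$ is a violation for $(A,B_H)$ if and only if $S$ is a clique of $H$ that contains vertex 1.*

PROOF. We have $AB_H=\{(1,1)\}$. If $1\notin S$, then $P_S[AB_H]=0$ and there is no violation.

Suppose that $1\in S$, and let $e$ be the number of unordered pairs of distinct nonadjacent vertices in $S$. The square $S\times S$ contains $k(k+1)/2$ worlds of $A$ and $1+e$ worlds of $B_H$. Therefore
$$P_S[A]=\frac{k+1}{2k}\in\Big(\frac12,\,1\Big),\qquad P_S[A\mid B_H]=\frac1{1+e}. \tag{2}$$
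The second number exceeds the first exactly when $e=0$. □

PROOF OF THEOREM 3.1. Let $(G,s)$ be an instance of CLIQUE with $r$ vertices. Take $k$ to be the least power of 2 greater than $r$, and let $n=2\log_2(2k)$. Then $N=4k^2\leq16r^2$, and $n$ depends only on $r$.

Add to $G$ a set of $k-s\geq1$ new vertices, adjacent to one another and to every vertex of $G$. The result has $r+k-s<2k$ vertices. Add isolated vertices until there are $2k$, and call this graph $H$. Number its vertices so that vertex 1 is one of the $k-s$ new vertices.

An $s$-clique of $G$, together with the $k-s$ new vertices, is a $k$-clique of $H$ containing vertex 1. Conversely, a $k$-clique of $H$ contains no isolated vertex, so at least $s$ of its vertices lie in $G$. By Lemmas 3.3 and 3.4,
$$G\text{ has an $s$-clique}\iff\neg\,\mathrm{Safe}_{\Pi_n}(A_n,B_H). \tag{3}$$
The set $B_H$ can be written down in $\mathrm{poly}(r)$ time.

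(a) Suppose that such an algorithm exists. Its preprocessed string has $\mathrm{poly}(r)$ bits and depends only on $r$. Encode $(G,s)$ in $r^2+r$ bits, so that the input length determines $r$. With the preprocessed string as advice, (3) decides CLIQUE in polynomial time. Hence $\mathsf{NP}\subseteq\mathsf{P/poly}$.

(b) Hardness follows from (3). By Lemma 3.3, a failure of safety is certified by a set $S$. The certificate is checked by counting the worlds of $S\times S$ in $A_n$, in $B$, and in $A_nB$. □

*Remark 3.5.* The reduction has a constant gap. The prior probability of $A$ always lies in $(1/2,3/4]$. If $G$ has an $s$-clique, some admissible user becomes certain of $A$. If it has none, the proof of Lemma 3.4 shows that $P[A\mid B_H]\leq1/2$ for every $P\in\Pi_n$ with $P[B_H]>0$. Under the same complexity assumptions, the lower bounds therefore apply even to an auditor who only has to tell these two cases apart.

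*Remark 3.6.* Knowing the actual database does not help on these instances. An auditor who knows that it is $(1,1)$ may discard the priors with $p_{11}=0$. By Lemma 3.4, none of these is a violation, so her task is unchanged.

## 4. Conclusion

The hardness of testing epistemic privacy already appears for a plain kind of user: one who regards two values as independent and uniform on a known half of their range. The secret can be fixed as a comparison of the two values, so that the entire hard instance lies in the disclosed fact.

Our family is finite, and the proof relies on this discreteness. It gives no lower bound for continuous families such as the log-supermodular distributions considered by Evfimievski et al. [2010], for which a different argument would be needed.
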